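# Euclid's algorithm and optimal error exponents for the number of classes in the planted multi-section model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests between $k$ and $\ell>k$ classes of nearly equal size in a stochastic block model on $n$ vertices, with known edge probabilities $p$ and $q$ of bounded odds ratio. Let $b$ be minus the logarithm of their Hellinger affinity. When $\ell=o(\sqrt n)$, $nb\to\infty$ and $nb$ exceeds an explicit multiple of $\ell\log\ell$, we determine the minimax error exponent, including its constant, and show that posterior odds attain it. The exponent is given by Euclid's algorithm applied to $(k,\ell)$, stopped at a depth that depends on the signal strength. When the odds ratio tends to one, it follows that two classes are harder to tell from four than from three, and that for consecutive Fibonacci numbers the limiting exponent has infinitely many phase transitions.

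For selection among $L\to\infty$ models under these assumptions, the exponent of van Waaij and Kleijn (2020) can be multiplied by an explicit factor between 18 and 24, and by no more. Their signal condition can be weakened by a factor of order $L$.

## 1 Counting communities in random graphs

Before the communities of a network are interpreted, one wants to know how many there are, and how likely it is that this number is wrong. The stochastic block model is the usual setting in which to ask.

Most of the literature concerns consistency. Penalised likelihood is studied by Wang and Bickel (2017) and by Cerqueira, Leonardi and Matias (2026), who bound the probability of overestimation by a power of $n$. Bayesian procedures are analysed by Geng, Bhattacharya and Pati (2019) and Jiang and Tokdar (2021). Jin et al. (2020) give conditions under which no estimator is consistent, and Rush et al. (2023) give computational lower bounds in a related model. Zhang and Zhou (2016) find a sharp exponent for a different loss, the fraction of misclassified vertices.

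Our starting point is van Waaij and Kleijn (2020), referred to below as [WK]; see also van Waaij and Kleijn (2021) for one class against two. They allow any number of classes up to $L$, with class sizes within $n/(4L^2)$ of their average. If $nb\ge12L^2\log L$, they bound the expected posterior mass of the wrong models by
$$L\exp\{-bn^2/(12L^2)\}$$
([WK], example 3.4). The proof rests on a lower bound for the number of vertex pairs on which a partition into $k$ classes and a partition into $\ell$ classes disagree. They observe that this bound is attained when $\ell=2k$ ([WK], lemma B.2 and remark B.3). That observation raises two questions. What happens for other pairs $(k,\ell)$? And does the distance between the models determine the best possible error?

**Outline of the results.** For equal class sizes, the bound of [WK] is attained exactly when $k$ divides $\ell$. In general, a closest pair of partitions is built by Euclid's algorithm (section 3). The closest pair need not be the hardest to test, however. Scattering its smallest intersections moves the two partitions further apart, but creates many more competitors. Theorem 4.1 resolves this trade-off and gives matching upper and lower bounds on the error exponent, under the conditions of assumption 2.1. The lower bound holds for all tests. The upper bound holds for posterior odds under both priors of [WK]. To our knowledge, a sharp exponent for general $k$ and $\ell$ has not been obtained before. Section 5 treats selection among $L$ models, and technical proofs are in the appendices.

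The combinatorial part has several precursors. Hubert and Arabie (1985) posed the problem of maximal agreement between partitions with given class sizes, and Chacón (2021) solved the $2\times2$ case. The array that we use appears in Loukaki (2022) and Etkind and Lev (2022) as an array of minimal support. It is also the greedy coupling of Kocaoglu et al. (2017) for two uniform distributions. Compton et al. (2023, lemma 5.3) prove a closely related structural property of minimum entropy couplings. We need extremality for all increasing convex functions, and we prove it directly. Our testing lower bound uses exponential tilting, as in Shannon, Gallager and Berlekamp (1967).

## 2 The planted multi-section model

A parameter $\theta$ is a partition of $\{1,\dots,n\}$. Under $P_\theta$, the edges of the graph $X$ occur independently, with probability $p$ within classes and $q$ between classes. The values $p\ne q$ in $(0,1)$ are known. We write $p_\theta$ for the likelihood.

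Let $\Theta_j$ be the set of partitions into $j$ classes whose sizes all lie within $w$ of $n/j$. Given a set $\mathcal L$ of admissible numbers of classes, [WK] consider two priors. The *uniform prior* is uniform on $\bigcup_{j\in\mathcal L}\Theta_j$. The *hierarchical prior* draws $j$ uniformly from $\mathcal L$, and then $\theta$ uniformly from $\Theta_j$.

For $t\in[0,1]$ put
$$\psi(t)=-\log\big(p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\big),\qquad b=\psi(\tfrac12),\qquad \beta(t)=\tfrac12\big(\psi(t)+\psi(1-t)\big).$$
The function $\psi$ is concave and vanishes at $0$ and $1$. Hence $0\le\beta\le b$ and $0\le\psi\le2b$.

The integers $1\le k<\ell$ and the numbers $p,q,w$ may all depend on $n$.

**Assumption 2.1.** There is a constant $K\ge1$ such that:

1. $\ell^2=o(n)$, $\;1\le w\le n/(4\ell^2)$ and $w=o(n)$;
2. the odds ratio $p(1-q)/(q(1-p))$ lies in $[1/K,K]$;
3. $nb\to\infty$ and $nb\ge9K^2\ell\log\ell$.

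Throughout we write
$$s=\frac n\ell,\qquad u=\frac n{k\ell},\qquad \Delta=\frac{n^2}2\Big(\frac1k-\frac1\ell\Big)\ge\frac{(\ell-k)s^2}2 .$$
The exponent will be of order $b\Delta$. Lemma C.1 lists the quantities that are $o(b\Delta)$, and we use it without further mention. In proving asymptotic statements we pass to subsequences freely.

The *table* of two partitions $\theta,\eta$ has entries $x_{ij}$, the size of the intersection of class $i$ of $\theta$ with class $j$ of $\eta$. We call these intersections *cells*, and denote the row and column sums by $m_i$ and $m'_j$. Let $D_1$ be the number of vertex pairs joined by $\theta$ and separated by $\eta$. Let $D_2$ be the number joined by $\eta$ and separated by $\theta$. Then
$$2D_1=\sum_i m_i^2-\sum_{i,j}x_{ij}^2,\qquad 2D_2=\sum_j m_j'^2-\sum_{i,j}x_{ij}^2. \tag{1}$$
By independence of the edges,
$$H_t(\theta,\eta):=\sum_Xp_\theta(X)^{1-t}p_\eta(X)^t=e^{-D_1\psi(t)-D_2\psi(1-t)}. \tag{2}$$
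The Chernoff information between $P_\theta$ and $P_\eta$ is therefore $C(D_1,D_2)$, where
$$C(d_1,d_2)=\max_{0\le t\le1}\{d_1\psi(t)+d_2\psi(1-t)\}.$$
The function $C$ is nondecreasing and $2b$-Lipschitz in each argument. If $d_1,d_2\ge0$ are not both zero and $t$ attains the maximum, then
$$b(d_1+d_2)\le C(d_1,d_2)\le2\beta(t)\max(d_1,d_2),\qquad\text{and so}\quad\beta(t)\ge b/2. \tag{3}$$

## 3 The distance between two models

Cut a largest possible square off a $k\times\ell$ rectangle, and repeat until nothing is left. Let $\mathcal A(k,\ell)$ be the multiset of side lengths obtained. For example, $\mathcal A(5,8)=\{5,3,2,1,1\}$. Comparing areas gives $\sum_{a\in\mathcal A(k,\ell)}a^2=k\ell$.

**Definition 3.1.** The *Euclid array* is a $k\times\ell$ matrix with row sums $\ell$ and column sums $k$, defined recursively for all positive integers $k,\ell$. If $k\le\ell$, place the value $k$ in positions $(1,1),\dots,(k,k)$, one after another. Then fill the remaining $\ell-k$ columns, if any, with the array for $(k,\ell-k)$. If $k>\ell$, exchange the roles of rows and columns.

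Each $a\in\mathcal A(k,\ell)$ contributes $a$ entries of value $a$. Entries are placed in nonincreasing order, and each one completes its row or its column at the moment it is placed.

**Theorem 3.2.** *Let $x$ be a nonnegative $k\times\ell$ matrix with row sums at most $\ell$ and column sums at most $k$. Let $f$ be convex and nondecreasing on $[0,\infty)$, with $f(0)=0$. Then*
$$\sum_{i,j}f(x_{ij})\le\sum_{a\in\mathcal A(k,\ell)}af(a),$$
*with equality for the Euclid array.*

*Proof.* Every such $f$ is a mixture of the functions $(x-c)^+$ with $c\ge0$, so it suffices to treat these. The inequality is clear for $c=0$ and for $c\ge\min(k,\ell)$. Its left side is convex in $c$, and its right side is affine between consecutive points of $\{0\}\cup\mathcal A(k,\ell)$. We may therefore assume that $c\in\mathcal A(k,\ell)$.

Form the bipartite graph on the rows and columns whose edges are the entries exceeding $c$. A component with $i$ rows and $j$ columns has at least $i+j-1$ edges, and their entries sum to at most $\min(i\ell,jk)$. This includes isolated rows and columns. It thus suffices to prove
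$$\sum_{(i,j)}\big[\min(i\ell,jk)-c(i+j-1)\big]\le\sum_{a\in\mathcal A(k,\ell)}a(a-c)^+ \tag{4}$$
for every finite family of integer pairs that satisfy $\max(i,j)\ge1$ and sum to $(k,\ell)$. We allow negative coordinates, and use induction on $k+\ell$. By symmetry, let $k\le\ell$.

Suppose $c=k$. A term with $i\ge1$ is at most $k(1-i)\le0$. A term with $i\le0$ has $j\ge1$, and is at most $i(\ell-k)\le0$. So (4) holds.

Suppose $c<k$. Then $k<\ell$ and $c\in\mathcal A(k,\ell-k)$. With $j'=j-i$,
$$\min(i\ell,jk)-c(i+j-1)=i(k-c)+\big[\min(i(\ell-k),j'k)-c(i+j'-1)\big].$$
The pairs $(i,j')$ satisfy $\max(i,j')\ge1$ and sum to $(k,\ell-k)$, so the induction hypothesis applies to the brackets. The terms $i(k-c)$ sum to $k(k-c)$, which is the contribution of the first square. ∎

**Corollary 3.3.** *Let $k<\ell$, and let $k\ell$ divide $n$. Among pairs of partitions into $k$ and $\ell$ equal classes,*
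$$\min(D_1+D_2)=\Delta+u^2\sum_{a\in\mathcal A(k,\ell)}a^2(k-a).$$

*Proof.* By (1), $D_1+D_2=\Delta+ns-\sum x_{ij}^2$, and $ns=u^2k\sum_aa^2$. Apply theorem 3.2 to the matrix $x/u$ with $f(x)=x^2$. ∎

The bound of [WK] is the first term, $\Delta$. It is attained if and only if $k$ divides $\ell$. For $\ell=k+1$ the minimum equals $\Delta(3k-1)/(k+1)$.

## 4 Optimal hypothesis testing with posterior odds

The minimax error for testing $\Theta_k$ against $\Theta_\ell$ is
$$R_n(k,\ell)=\inf_\phi\Big\{\max_{\theta\in\Theta_k}P_\theta\phi+\max_{\eta\in\Theta_\ell}P_\eta(1-\phi)\Big\},$$
where $\phi$ ranges over all randomised tests. Define
$$E_n(k,\ell)=\max_{0\le t\le1}\Big\{\frac{n^2}{2k}\psi(t)+\frac{n^2}{2\ell}\psi(1-t)-\sum_{a\in\mathcal A(k,\ell)}ua^2\max\big(ua\beta(t),\log\ell\big)\Big\}. \tag{5}$$
Once a square has $ua\beta(t)\le\log\ell$, it and all later squares enter (5) only through their total area. In this sense Euclid's algorithm is stopped early.

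**Theorem 4.1.** *Under assumption 2.1, $b\Delta\le E_n(k,\ell)\le4b\Delta$ and*
$$R_n(k,\ell)=\exp\{-(1+o(1))E_n(k,\ell)\}.$$
*For either prior with $k,\ell\in\mathcal L$, this exponent is attained by the test that rejects $\Theta_k$ when the posterior odds $F=\Pi(\Theta_\ell\mid X)/\Pi(\Theta_k\mid X)$ exceed one. Moreover,*
$$\max_{\theta\in\Theta_k}P_\theta\Pi(\Theta_\ell\mid X)+\max_{\eta\in\Theta_\ell}P_\eta\Pi(\Theta_k\mid X)\le\exp\{-(1+o(1))E_n(k,\ell)\}.$$

The theorem follows from lemma 4.2 and propositions 4.3 and 4.4, all stated under assumption 2.1. We abbreviate $E_n(k,\ell)$ to $E$.

We begin by rewriting (5). Multiply the Euclid array by $u$, and call its nonzero entries *pieces*. Let $r\le\ell-k$ be the remainder of $\ell$ on division by $k$. There are $\ell-r$ pieces of size $s$, each filling a column. The other pieces lie in the remaining $r$ columns. They have total size $ur$ in each row, and overall total
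$$v_0=rs\le2\Delta/s.$$

Lay the pieces end to end along $[0,n]$, in reverse order of placement. Let $y(z)$ be the size of the piece covering $z$, so that $y$ is nondecreasing. Define
$$D(v)=\frac12\Big(ns-\int_v^ny(z)\,dz\Big),\qquad G(t,v)=\Delta\psi(t)+2D(v)\beta(t)-v\log\ell .$$
In the lower bound, $v$ will be the number of scattered vertices.

**Lemma 4.2.** *We have $b\Delta\le E\le4b\Delta$ and*
$$E=\min_{0\le v\le v_0}\max_tG(t,v)=\min_{0\le v\le v_0}\big\{C(\Delta+D(v),D(v))-v\log\ell\big\}. \tag{6}$$

*Proof.* Since $y$ is nondecreasing,
$$\min_{0\le v\le n}G(t,v)=\Delta\psi(t)+ns\beta(t)-\int_0^n\max(\beta(t)y(z),\log\ell)\,dz .$$
This is the expression in braces in (5). The function $G$ is continuous, concave in $t$ and convex in $v$. The minimax theorem (Sion, 1958) therefore gives $E=\min_{0\le v\le n}\max_tG(t,v)$.

For $v\ge v_0$ we have $D(v)=vs/2$. If $t$ maximises $G(\cdot,v_0)$, then $s\beta(t)\ge bs/2\ge\log\ell$ by (3). Hence $G(t,v)\ge G(t,v_0)$ for all $v\ge v_0$, which proves (6).

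For $v\le v_0$ we have $vs/2\le D(v)\le v_0s/2\le\Delta$. Thus $G(\frac12,v)\ge b\Delta$, and $E\le C(2\Delta,\Delta)\le4b\Delta$. ∎

**Proposition 4.3.** *For either prior,*
$$\max_{\theta\in\Theta_k}P_\theta\min(1,F)+\max_{\eta\in\Theta_\ell}P_\eta\min(1,1/F)\le e^{-E+o(b\Delta)}.$$

This gives all the upper bounds in theorem 4.1. Indeed, $\min(1,F)$ dominates both $\Pi(\Theta_\ell\mid X)$ and $1\{F\ge1\}$, and likewise with the two models exchanged.

*Proof.* Let $\pi$ be the prior mass function. For $t\in[0,1]$ and $\theta\in\Theta_k$,
$$\min(1,F)\le F^t\le\sum_{\eta\in\Theta_\ell}\Big(\frac{\pi(\eta)p_\eta}{\pi(\theta)p_\theta}\Big)^t.$$
The same argument with exponent $1-t$ applies to $1/F$.

The most balanced multinomial coefficient is the largest, so $j^n/(j!(n+1)^j)\le|\Theta_j|\le j^n$. Hence, for both priors,
$$|\log(\pi(\eta)/\pi(\theta))|\le n\log(\ell/k)+O(\ell\log n)=o(b\Delta).$$
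It remains to find $t$ such that
$$\max_\theta\sum_\eta H_t(\theta,\eta)+\max_\eta\sum_\theta H_t(\theta,\eta)\le e^{-E+o(b\Delta)}. \tag{7}$$

*Case 1: $\ell/k\to1$.* Then $\ell\to\infty$, $r=\ell-k$, and all classes have size $(1+o(1))s$. Let $t$ maximise $G(\cdot,v_0)$. By (3), $\beta(t)s\ge\frac92\log\ell$. By (2) and lemma C.1,
$$H_t=\exp\{-\Delta\psi(t)-2\beta(t)D_2+o(b\Delta)\}.$$
Lemma A.1 bounds both sums in (7) by
$$\exp\{-\Delta\psi(t)-rs(\beta(t)s-\log\ell)+o(b\Delta)\}=e^{-G(t,v_0)+o(b\Delta)},$$
and $G(t,v_0)\ge E$ by (6).

*Case 2: $\ell-k\ge\delta\ell$ for a constant $\delta>0$.* Then $\Delta\ge\delta n^2/(2k)$ and $n=o(b\Delta)$. Let $t$ attain the maximum in (5), and put
$$f(x)=\max(\beta(t)x^2,\,x\log\ell),\qquad \varepsilon=w\ell/n.$$
Theorem 3.2 applies to the table divided by $(1+\varepsilon)u$, and gives
$$\sum_{i,j}f(x_{ij})\le(1+\varepsilon)^2\sum_aaf(ua)=\sum_aaf(ua)+o(b\Delta).$$
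The last step uses $\varepsilon\to0$ and $\sum_aaf(ua)\le nbs=O(b\Delta)$. Note that $\sum_aaf(ua)$ is the sum in (5).

Fix an integer $h\ge1$. Let $W$ be the number of vertices in cells of size at most $2n/(hk)$. Treating these cells and the others separately,
$$\beta(t)\sum_{i,j}x_{ij}^2+W\log\ell\le\sum_{i,j}f(x_{ij})+\frac{2bn^2}{hk}.$$
Also $\sum m_i^2\ge n^2/k$ and $\sum m_j'^2\ge n^2/\ell$. So (1) and (2) yield
$$H_t\le\ell^{-W}\exp\Big\{-E+\frac{4b\Delta}{\delta h}+o(b\Delta)\Big\}.$$
By lemma A.2, the sum of $\ell^{-W}$ over either partition is at most $\ell^{h\ell}(h+1)^n=e^{o(b\Delta)}$. Since $h$ is arbitrary, (7) follows. ∎

**Proposition 4.4.** *We have $R_n(k,\ell)\ge e^{-E-o(b\Delta)}$.*

*Proof.* Let $\mathcal O\subset\Theta_k\times\Theta_\ell$ be the orbit of a pair of partitions under permutations of the vertices. The numbers $D_1,D_2$ are constant on $\mathcal O$. Every $\theta$ that occurs has the same number $N$ of partners $\eta$, and every $\eta$ that occurs has the same number $N'$ of partners $\theta$. Write $C_0=C(D_1,D_2)$. Lemma B.1 provides an orbit with
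$$D_1+D_2=O(\Delta),\qquad C_0-\log\min(N,N')\le E+o(b\Delta). \tag{8}$$

Let $t$ attain the maximum defining $C_0$. By (2),
$$T_{\theta\eta}=e^{C_0}p_\theta^{1-t}p_\eta^t$$
is a probability mass function for each $(\theta,\eta)\in\mathcal O$. Under it the edges are independent. In the notation of lemma C.2, an edge has probability $\mu_0,\mu_t,\mu_{1-t}$ or $\mu_1$, according as its endpoints are joined by both partitions, by $\theta$ only, by $\eta$ only, or by neither.

Draw $(\theta,\eta)$ uniformly from $\mathcal O$, and then draw $X$ from $T_{\theta\eta}$. Expectations and $o_P$ terms below refer to this experiment. Let $M$ be the mass function of $X$, and $M_\theta$ its conditional mass function given $\theta$. Let $\bar p$ and $\bar p'$ be the averages of $p_\theta$ and $p_\eta$ over $\mathcal O$. Bounding the maximal errors below by the average errors gives
$$R_n(k,\ell)\ge\sum_X\min(\bar p,\bar p')=\mathbb E\min\Big(\frac{\bar p}M,\frac{\bar p'}M\Big). \tag{9}$$
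We bound each factor in
$$\frac M{\bar p}=\frac{Mp_\theta}{\bar pM_\theta}\cdot\frac{T_{\theta\eta}}{p_\theta}\cdot\frac{M_\theta}{T_{\theta\eta}}. \tag{10}$$

*The first factor* has expectation $\sum_XM(X)=1$. By Markov's inequality it is at most $e^{o_P(b\Delta)}$.

*The second factor* has logarithm $C_0+t\log(p_\eta/p_\theta)$. Since $t$ is an interior maximiser, differentiating (2) shows that $\log(p_\eta/p_\theta)$ has mean zero under $T_{\theta\eta}$. Its variance is $-D_1\psi''(t)-D_2\psi''(1-t)$, which is $O(b\Delta)$ by lemma C.2 and (8). The second factor is therefore $e^{C_0+o_P(b\Delta)}$.

*The third factor* equals $S/N$, where $S=\sum_{\eta'}T_{\theta\eta'}/T_{\theta\eta}$ and $\eta'$ runs over the partners of $\theta$. On a vertex pair where $\eta$ and $\eta'$ disagree, the two edge probabilities are $\{\mu_0,\mu_t\}$ or $\{\mu_{1-t},\mu_1\}$. By lemma C.2, their Hellinger affinity is at most $e^{-\kappa}$, with $\kappa=b/(4K^2)$. There are $2D_2(\eta,\eta')$ such pairs, because $\eta$ and $\eta'$ have the same class sizes. Subadditivity of the square root gives
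$$\mathbb E\big[\sqrt S\mid\theta,\eta\big]\le\sum_{\eta'}e^{-2\kappa D_2(\eta,\eta')}.$$
Assumption 2.1 gives $\kappa s\ge\frac94\log\ell$. If $\ell\to\infty$, lemma A.1 with equal numbers of classes bounds this sum by $2e^{n/\ell}$. If $\ell$ is bounded, the sum is at most $\ell^n=e^{O(n/\ell)}$. In both cases $S\le e^{o_P(b\Delta)}$.

Combining the three bounds in (10),
$$\log(M/\bar p)\le C_0-\log N+o_P(b\Delta).$$
The same argument applies with $\theta$ and $\eta$ exchanged and $t$ replaced by $1-t$, because $\kappa n/k\ge\frac94\log k$ and $n/k=o(b\Delta)$. It gives $\log(M/\bar p')\le C_0-\log N'+o_P(b\Delta)$. By (8), the minimum on the right of (9) is at least $e^{-E-o(b\Delta)}$ with probability tending to one. ∎

**Remark 4.5.** When $\ell=O(k)$, the signal condition in theorem 4.1 cannot be relaxed by more than a constant factor. Indeed, (5) is at most $n^2b/k-n\log\ell$, which is negative if $nb<k\log\ell$, whereas $R_n\le1$. We do not claim that $9K^2$ is the best constant.

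### 4.1 Examples: arithmetic effects

Suppose that assumption 2.1 holds and that the odds ratio tends to one. Lemma C.2 then gives $\psi(t)=(1+o(1))4bt(1-t)$ uniformly in $t$. Hence $C(d_1,d_2)\sim b(d_1+d_2)$, and (6) shows that
$$-\log R_n(k,\ell)\sim\frac{bn^2}2\Big(\frac1k+\frac1\ell\Big)-\sum_{a\in\mathcal A(k,\ell)}ua^2\max(uab,\log\ell). \tag{11}$$

**Example 4.6** *(Two, three and four classes).* For fixed $k$ and $\ell$, each maximum in (11) eventually equals $uab$. Since $\mathcal A(2,3)=\{2,1,1\}$ and $\mathcal A(2,4)=\{2,2\}$,
$$-\log R_n(2,3)\sim\tfrac5{36}bn^2,\qquad-\log R_n(2,4)\sim\tfrac18bn^2.$$
As $\frac18<\frac5{36}$, two classes are harder to distinguish from four than from three. □

**Example 4.7** *(Fibonacci numbers).* Let $k<\ell$ be consecutive Fibonacci numbers tending to infinity, and let $nb/(\ell\log\ell)\to\gamma\in(9,\infty)$. The sides of the squares are the Fibonacci numbers up to $k$. With $\varphi$ the golden ratio, (11) and dominated convergence give
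$$\frac{-\log R_n(k,\ell)}{n\log\ell}\longrightarrow\frac{\gamma\varphi^2}2-\sum_{i\ge0}\varphi^{-2i-1}\max(\gamma\varphi^{-i},1).$$
The limit is piecewise linear in $\gamma$, with a corner at each of $\varphi^5,\varphi^6,\dots$. At every corner, one more step of Euclid's algorithm enters the least favourable pair. □

## 5 Selecting the number of classes

We now take the parameter space of [WK], so $\mathcal L=\{1,\dots,L\}$ and $w=n/(4L^2)$. Write $\ell(\theta)$ for the number of classes of $\theta$. Put
$$c_*=C(1,\tfrac12)=\max_t\{\psi(t)+\tfrac12\psi(1-t)\}.$$
By (3), $\frac32b\le c_*\le2b$.

**Theorem 5.1.** *Let $L\to\infty$ and $L^2=o(n)$. Let the odds ratio lie in $[1/K,K]$ for a constant $K$, and let $nb\ge9K^2L\log L$. Then, for either prior, both*
$$\inf_{\hat\ell}\max_\theta P_\theta\big(\hat\ell\ne\ell(\theta)\big)\qquad\text{and}\qquad\max_\theta P_\theta\Pi\big(\Theta_{\ell(\theta)}^c\mid X\big)$$
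*are of the form*
$$\exp\Big\{-(1+o(1))\Big(c_*\frac{n^2}{L^2}-\frac nL\log L\Big)\Big\}.$$
*The infimum is over all estimators, randomised or not.*

*Proof.* Every sequence of pairs $k<\ell\le L$ satisfies assumption 2.1 for large $n$. So theorem 4.1 holds uniformly over these pairs.

Suppose that $\ell/k\to1$. The pieces in $[0,v_0]$ then have size at most $ur=o(s)$. Hence $D(v)\sim\Delta\sim(\ell-k)s^2/2$, uniformly in $v\le v_0$. By (6),
$$E_n(k,\ell)\sim(\ell-k)\,s\,(c_*s-\log\ell). \tag{12}$$
In particular, $E_n(L-1,L)$ is asymptotic to the claimed exponent.

A pair that minimises $E_n$ satisfies $b\Delta\le E_n(L-1,L)\le3bn^2/L^2$ for large $n$. This forces $\ell-k\le6$ and $k\ge L/6$, so (12) applies to it. Since $s(c_*s-\log\ell)$ decreases in $\ell$, the minimum of $E_n$ is asymptotic to $E_n(L-1,L)$.

Summing the posterior bound of theorem 4.1 over at most $L$ wrong models gives the upper bound for the second quantity. The first quantity is no larger, because a draw from the posterior is a randomised estimator. Finally, every estimator yields a test between $\Theta_{L-1}$ and $\Theta_L$, so the first quantity is at least $R_n(L-1,L)/2$. ∎

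If the stronger condition $nb\ge12L^2\log L$ of [WK] also holds, the term $(n/L)\log L$ is negligible. The optimal exponent is then asymptotically $12c_*/b$ times theirs. This factor lies in $[18,24]$, and tends to $18$ when the odds ratio tends to one.

### 5.1 Examples: dense and sparse graphs

**Example 5.2** *(Dense phase).* For fixed $p\ne q$, theorem 5.1 applies to every $L\to\infty$ with $L=o(\sqrt n)$. The exponent is asymptotic to $c_*n^2/L^2$. □

**Example 5.3** *(Chernoff–Hellinger phase).* Let $p=A\log n/n$ and $q=B\log n/n$ for distinct positive constants $A,B$. The general inequality $b\ge\frac12(\sqrt p-\sqrt q)^2$ shows that the theorem covers every $L\to\infty$ with $L\log L=o(\log n)$. The condition in [WK] requires $L^2\log L=O(\log n)$. □

**Example 5.4** *(Slowly growing degrees).* Let $p=c_n/n$ and $q=d_n/n$, with odds ratio in $[1/K,K]$. The signal condition holds if $(\sqrt{c_n}-\sqrt{d_n})^2\ge18K^2L\log L$, compared with $48L^2\log L$ in [WK]. The degrees may diverge arbitrarily slowly, but bounded degrees are not covered. □

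## A Counting partitions

**Lemma A.1.** *Let $k\le\ell$, $\ell\to\infty$, $s=n/\ell\to\infty$ and $\varepsilon\to0$. Let $\theta$ and $\eta$ range over partitions into $k$ and $\ell$ classes respectively, with all class sizes in $[(1-\varepsilon)s,(1+\varepsilon)s]$. Suppose $\kappa s\ge\frac94\log\ell$. Then for large $n$, the sum of $e^{-2\kappa D_2(\theta,\eta)}$ over either partition, with the other fixed, is at most*
$$2\exp\big\{s-(\ell-k)s\big((1-o(1))\kappa s-\log\ell\big)\big\},$$
*uniformly in the fixed partition.*

*Proof.* Call a cell a *core* if its size exceeds $(1+\varepsilon)s/2$. No row or column contains two cores. If $I$ rows have no core, then $J=I+\ell-k$ columns have no core. Call a vertex a *stray* if its column has a core and the vertex lies outside that core. Let $V$ be the number of strays.

We first bound $2D_2=\sum m_j'^2-\sum x_{ij}^2$ from below.

- A column with a core of size $x$ and with $f$ strays has $m_j'^2-x^2=f(m'_j+x)\ge(3-\varepsilon)sf/2$.
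- A column without a core has $m_j'^2\ge(1-\varepsilon)^2s^2$.
- In a row without a core, the squares of the entries sum to at most $(1+\varepsilon)^2s^2/2$.
- In a row with a core, let $g$ vertices lie outside the core, and let the column of that core have $f$ strays. Then $g\le(1+\varepsilon)s/2$ and $g\le f+2\varepsilon s$. So the squares of the other entries in the row sum to at most $g^2\le(1+\varepsilon)sf/2+2\varepsilon sg$.

The numbers $f$ sum to $V$, and the numbers $g$ sum to at most $V+(1+\varepsilon)Js$. Adding the first two contributions and subtracting the last two gives
$$2D_2\ge sV+Js^2-\tfrac12Is^2-O(\varepsilon)s(V+Js)\ge(1-o(1))\,s\big(V+\tfrac12Is+(\ell-k)s\big). \tag{13}$$

Next we count the partitions with given $I$ and $V$. The number of vertex sets of size at most $m$ is at most $\ell^m(1+1/\ell)^n\le\ell^me^s$.

Fix $\theta$. The partition $\eta$ is determined by its $J$ classes without a core, the set of strays, and the core joined by each stray. Indeed, the remaining vertices, grouped according to $\theta$, are the cores. This gives at most
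$$\big(\ell^{(1+\varepsilon)s}e^s\big)^J\cdot\ell^Ve^s\cdot\ell^V$$
possibilities.

Fix $\eta$ instead. The partition $\theta$ is determined by the $J$ columns without a core, the set of strays, and a label for each vertex outside the cores. Here the cores are labelled in a fixed order. This gives at most
$$\ell^J\cdot\ell^Ve^s\cdot\ell^{V+(1+\varepsilon)Js}$$
possibilities.

Both counts are at most $e^s\ell^{2V+(1+o(1))Js}$. By (13), the sum in the lemma is at most
$$e^{s-(\ell-k)s((1-o(1))\kappa s-\log\ell)}\sum_{I,V\ge0}\exp\Big\{-\big(V+\tfrac12Is\big)\big[(1-o(1))\kappa s-(2+o(1))\log\ell\big]\Big\}.$$
The square bracket eventually exceeds $\frac15\log\ell$, so the last sum tends to one. ∎

**Lemma A.2.** *Let assumption 2.1 hold, and let $h\ge1$ be an integer. For $(\theta,\eta)\in\Theta_k\times\Theta_\ell$, let $W$ be the number of vertices in cells of size at most $2n/(hk)$. The sum of $\ell^{-W}$ over either partition, with the other fixed, is at most $\ell^{h\ell}(h+1)^n$.*

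*Proof.* Represent the variable partition by labels from $\{1,\dots,\ell\}$. Each class of the fixed partition has at most $2n/k$ vertices, so it contains at most $h$ cells of size greater than $2n/(hk)$. Attach to that class a list of $h$ labels that includes the labels of these cells. There are at most $\ell^{h\ell}$ systems of lists.

Given the lists, give a vertex weight $1$ if its label is on the list of its class, and weight $1/\ell$ otherwise. For the lists attached to a partition, the product of the weights is at least $\ell^{-W}$. For any fixed lists, the sum of this product over all labellings is at most $(h+1)^n$. ∎

## B Existence of a least favourable pair

We use the matrix rounding lemma (Baranyai, 1975). It states that the entries of a real matrix can each be rounded up or down so that every row sum, every column sum and the total are also rounded up or down. Values that are already integers stay unchanged.

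**Lemma B.1.** *Under assumption 2.1, there is an orbit $\mathcal O\subset\Theta_k\times\Theta_\ell$ that satisfies (8).*

*Proof.* Take a minimiser in (6), and move it down to the nearest endpoint $v$ of a piece. The move is at most $ur\le u(\ell-k)$, and it does not increase $D$. Therefore
$$C(\Delta+D(v),D(v))-v\log\ell\le E+o(b\Delta). \tag{14}$$

*Construction.* Start from $u$ times the Euclid array. If $v>0$, delete the pieces in $[0,v]$. Let $\alpha_i\le ur$ and $\alpha'_j\le s$ be the masses removed from row $i$ and column $j$. Add $\alpha_i\alpha'_j/v$ to cell $(i,j)$, which restores all row and column sums. Call the cells that receive positive mass *scattered*.

The deleted pieces were the last to be placed, and each retained piece completed its row or column when it was placed. So no retained piece lies in a scattered cell. Each scattered cell therefore has mass at most $urs/v=uv_0/v$.

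Now apply the rounding lemma. Since $w\ge1$, the result is the table of a pair in $\Theta_k\times\Theta_\ell$. Let $\mathcal O$ be the orbit of this pair.

*Distance.* A column filled by one piece contributes nothing to $2D_2$ in (1). Each of the other $r$ columns contributes at most
$$(s+1)^2-\sum(y^2-2y)\le s^2-\sum y^2+4s+1,$$
where the sums run over the sizes $y$ of its retained pieces. Hence $D_2\le D(v)+O(v_0)=D(v)+o(\Delta)$. Since $D_1-D_2\sim\Delta$, we obtain $D_1+D_2=O(\Delta)$ and
$$C(D_1,D_2)\le C(\Delta+D(v),D(v))+o(b\Delta).$$
By (14), it remains to prove
$$\log\min(N,N')\ge v\log\ell-o(b\Delta). \tag{15}$$

*Number of partners.* We have $v_0\log\ell\le b\Delta$ and $u\to\infty$. So (15) is trivial if $v\le v_0/\sqrt u$. Suppose that $v>v_0/\sqrt u$.

The last $r$ columns contain at most $v_0/u$ pieces, and $r\le v_0/u$. After rounding, the scattered cells therefore hold
$$v'=v+O(v_0/u)=(1+o(1))v$$
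vertices in total. Each of them holds at most $z=2uv_0/v$ vertices.

Consider a class of either partition. It has $m\ge s/2$ vertices, of which $f$, say, lie in scattered cells. The number of ways to divide it into labelled cells of the prescribed sizes is at least
$$\frac{m!}{(m-f)!\,z^f}\ge\Big(\frac m{ez}\Big)^f\ge\Big(\frac{kv}{4ev_0}\Big)^f.$$
Multiply over the classes, and divide by $\ell!$ to remove the labels. This gives
$$\log\min(N,N')\ge v'\log\ell-v'\log\frac\ell k-v'\log\frac{4ev_0}v-\ell\log\ell .$$
The first term is $v\log\ell+o(b\Delta)$. The three subtracted terms are at most $n(\ell-k)/k$, $O(v_0)$ and $\ell\log n$ respectively. All three are $o(b\Delta)$, which proves (15). ∎

## C Auxiliary lemmas

**Lemma C.1.** *Under assumption 2.1, the quantities $u$, $bs$ and $b\Delta$ tend to infinity, and $w\ell/n\to0$. Uniformly on $\Theta_k\times\Theta_\ell$, we have $D_1-D_2=(1+o(1))\Delta$. Each of*
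$$\frac{n(\ell-k)}k=\frac{2\Delta}s,\qquad u(\ell-k)\log\ell,\qquad\ell\log n$$
*is $o(b\Delta)$. In particular, so are $s$, $n/k$, $v_0$ and $n\log(\ell/k)$.*

*Proof.* We have $u\ge n/\ell^2\to\infty$ and $(w\ell/n)^2\le w/(4n)\to0$. If $\ell$ is bounded, then $bs\to\infty$ because $nb\to\infty$. If $\ell\to\infty$, the same follows from $bs\ge9\log\ell$. Moreover, $b\Delta\ge bs^2/2\ge s\log\ell\to\infty$.

By (1), $D_1-D_2=\Delta+O(\ell w^2)$, and $\ell w^2/\Delta\le2(w\ell^2/n)(w\ell/n)\to0$.

The ratios of the first two displayed quantities to $b\Delta$ are $2/(bs)$ and $2\log\ell/(\ell bs)$. For the third, put $z=n/\ell^2\to\infty$. Its ratio to $b\Delta$ is at most
$$\frac{\ell\log n}{s\log\ell}=\frac{2\log\ell+\log z}{z\log\ell}\to0.\qquad∎$$

**Lemma C.2.** *Let the odds ratio lie in $[1/K,K]$, and put $\mu_t=p^{1-t}q^te^{\psi(t)}$. Then*
$$8b/K\le-\psi''\le8Kb\quad\text{on }[0,1].$$
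*Let $t$ attain the maximum defining $C(d_1,d_2)$, where $d_1,d_2\ge0$ are not both zero. Then $0<t<1$. If $\tau,\tau'\in[0,1]$ satisfy $|\tau-\tau'|\in\{t,1-t\}$, the Hellinger affinity of the Bernoulli distributions with parameters $\mu_\tau$ and $\mu_{\tau'}$ is at most $e^{-b/(4K^2)}$.*

*Proof.* Let $\lambda$ be the logarithm of the odds ratio. The logit of $\mu_\tau$ is affine in $\tau$ with slope $-\lambda$, and $-\psi''(\tau)=\lambda^2\mu_\tau(1-\mu_\tau)$. The function $\log(\mu(1-\mu))$ is $1$-Lipschitz in the logit of $\mu$. Hence $\sigma\le-\psi''\le K\sigma$ for some $\sigma>0$. Since $\psi(0)=\psi(1)=0$, it follows that $\sigma/8\le b\le K\sigma/8$. This proves the first claim.

The function $g(\tau)=d_1\psi(\tau)+d_2\psi(1-\tau)$ is strictly concave and vanishes at both endpoints, so its maximiser $t$ is interior. Taylor expansion at $t$ gives
$$2g(t)=-g''(\xi)t^2=-g''(\xi')(1-t)^2$$
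for some $\xi,\xi'\in[0,1]$. As $g''$ varies by a factor of at most $K$, we obtain $\min(t,1-t)\ge1/(2\sqrt K)$. Minus the logarithm of the affinity is therefore
$$\psi\Big(\frac{\tau+\tau'}2\Big)-\frac{\psi(\tau)+\psi(\tau')}2\ge\frac{\sigma(\tau-\tau')^2}8\ge\frac b{4K^2}.\qquad∎$$
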